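# How much do sample eigenvectors leak under four moments? From the trace to the Frobenius norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large can the inner product between an eigenvector of the sample covariance and a different eigenvector of the actual covariance $C$ be, if only four moments exist? Loukas bounded its square in terms of the eigenvalue distance and a quantity that grows like the trace of $C$. We prove that for the leading components the trace can be replaced by the Frobenius norm, multiplied by logarithms and by a kurtosis constant for quadratic forms. For bounded spectra and bounded kurtosis, the sample requirement drops from order $n$ to order $\sqrt n$, up to logarithms. The coordinates may be dependent, the sample size and the dimension are unrelated, and only the two eigenvalues concerned need to be separated. A matching example shows that the bound is optimal up to logarithms.

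## 1 Introduction

Let $\tilde C$ be the sample covariance of $m$ draws from an $n$-dimensional distribution with covariance $C$. An eigenvector $\tilde u_i$ of $\tilde C$ is spread over the eigenvectors $u_j$ of $C$. Loukas [10] showed, under a side condition on the sample eigenvalue $\tilde\lambda_i$, that $|\langle\tilde u_i,u_j\rangle|$ is small once $m$ is a large multiple of $k_j^2/(\lambda_i-\lambda_j)^2$. His theorem needs no independence, no moments beyond the fourth, and nothing about the rest of the spectrum. However, $k_j^2$ is typically of order $\lambda_j\operatorname{tr}C$. For a bounded spectrum the theorem is therefore silent unless $m\gtrsim n$.

We show that the trace term can be removed. For a leading component the requirement becomes

$$m\gtrsim\frac{\kappa\,\lambda_j\|C\|_F}{(\lambda_i-\lambda_j)^2}$$

up to logarithms, where $\kappa$ measures the variance of quadratic forms. We also show that nothing smaller is possible in general. In particular, Anderson's Gaussian rate $\lambda_i\lambda_j/(m(\lambda_i-\lambda_j)^2)$ for the squared inner product [1] can fail by a factor $\sqrt n$ when $\kappa$ is bounded.

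Earlier work follows two lines. Perturbation methods give sharp results when the effective rank is small compared with $m$. Koltchinskii and Lounici [8] treat Gaussian data. Jirak and Wahl [6] allow dependence and $p>4$ moments, provided a relative rank is below about $\sqrt m$. Reiß and Wahl [13] study the same sums of inner products as we do, for sub-gaussian data, with bounds that contain a trace or a partial trace. Closest to our setting, Dinh, Le and Ho [4] show that a Schur complement is a scalar multiple of the leading sample block, up to a remainder of order $\sqrt{\operatorname{tr}C}/m$ when $\lambda_1=1$. They assume eight moments, a separated block of bounded size, and an effective rank that is a small fraction of $m$.

The second line consists of local laws, for independent entries [3, 7, 20] and recently for dependent coordinates [5, 11]. Where they apply, they can give squared inner products of order nearly $1/m$, which is smaller than our bound. They need more than four moments or high-probability concentration of quadratic forms, and our example shows that this rate does not extend to the fourth-moment class. For that class we know of no earlier bound that improves the order of [10] for arbitrary spectra.

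Our proof borrows several ideas. Controlling dependence through the variance of quadratic forms goes back to Bai and Zhou [2]. Srivastava and Vershynin [16] follow a resolvent while samples are added one at a time. Random characteristics are due to von Soosten and Warzel [15], and characteristics also appear in [11]. The deterministic approximation is that of Ledoit and Péché [9], and the smoothing step is a form of Pleijel's formula [12].

## 2 Problem statement and main results

Let $x\in\mathbb C^n$ have mean zero, covariance $C\succ0$ and finite fourth moments. As in the proofs of [10], the mean is treated as known, so $\tilde C=\frac1m\sum_{k\le m}x_kx_k^*$ for independent copies $x_k$. The eigenpairs $(\lambda_a,u_a)$ of $C$ and $(\tilde\lambda_a,\tilde u_a)$ of $\tilde C$ are in decreasing order. Put $\Delta=|\lambda_i-\lambda_j|$, and let $\mathcal A_{ij}$ be the event that $\tilde\lambda_i$ lies on the same side of $(\lambda_i+\lambda_j)/2$ as $\lambda_i$. The main theorem of [10] reads

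$$\mathbf P\big(|\langle\tilde u_i,u_j\rangle|\ge t,\ \mathcal A_{ij}\big)\le\frac{4k_j^2}{m\,t^2\Delta^2},\qquad k_j^2=\mathbf E\|xx^*u_j\|^2-\lambda_j^2.\tag{1}$$

**Problem 1.** *What is the smallest quantity that can take the place of $k_j^2$ in (1)?*

Write $\varepsilon=C^{-1/2}x$, and let $\kappa\ge1$ be the smallest number such that

$$\mathbf E|\varepsilon^*M\varepsilon-\operatorname{tr}M|^2\le\kappa\|M\|_F^2\quad\text{for all }M\in\mathbb C^{n\times n}.\tag{2}$$

This constant is always finite. It is $O(1)$ when $x$ is any linear image of independent variables of bounded kurtosis, and when $\varepsilon$ satisfies a Poincaré inequality with bounded constant. Observe that

$$k_j^2=\lambda_j(\operatorname{tr}C-\lambda_j)+\mathbf{Cov}\big(|u_j^*x|^2,\|x\|^2\big),\tag{3}$$

and that the covariance term is at most $\kappa\lambda_j\|C\|_F$ in absolute value. Our answer to Problem 1 is that the first term of (3) can be dropped, while a term as large as this bound on the second must stay.

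### 2.1 Perturbation arguments

Bound (1) uses the whole length of $(\tilde C-C)u_j$, which is where the trace enters. We instead estimate how much of $u_j$ lies in the top of the sample spectrum. To do so, we connect the resolvent of $\tilde C$ to a deterministic matrix by a path along which the samples are added one by one. Section 3 collects the deterministic facts about this path.

### 2.2 Spectral concentration

Define

$$T_i=\lambda_1+\dots+\lambda_i+\Big(\sum_{l>i}\lambda_l^2\Big)^{1/2},\qquad R=2+m+\frac{\operatorname{tr}C}{\lambda_1},\qquad L=\log R.$$

Then $\|C\|_F\le T_i\le\min\{\operatorname{tr}C,\sqrt{i+1}\,\|C\|_F\}$.

**Theorem 4.1.** *There is an absolute constant $c$ for which the following holds for all $m$ and $n$. Let $\Delta>0$ and*

$$B_{ij}=\frac{c\,\kappa L^5\,\lambda_jT_i}{m\,\Delta^2}.$$

*(a) If $i<j$, then*
$$\mathbf E\Big[\sum_{a\le i}|\langle\tilde u_a,u_j\rangle|^2;\ \tilde\lambda_i\ge\lambda_i/2\Big]\le B_{ij}.$$

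*(b) If $i>j$, then*
$$\mathbf E\Big[|\langle\tilde u_i,u_j\rangle|^2;\ \frac{\lambda_i}2\le\tilde\lambda_i\le\frac{\lambda_i+\lambda_j}2\Big]\le\frac{\lambda_j}{\lambda_i}B_{ij}.$$

The event in (a) contains $\mathcal A_{ij}$. Hence, for $i<j$, (1) holds with $4k_j^2$ replaced by $c\kappa L^5\lambda_jT_i$, and it holds for the whole leading subspace at once. Corollary 5.1 removes the side condition.

The gain over (1) is a factor of order $\operatorname{tr}C/(\kappa L^5T_i)$. If the effective rank is small, or if $\kappa$ grows with $n$ as it does for scale mixtures, (1) may still be the smaller bound.

**Theorem 4.2.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $n\ge2$, $q\ge1$, $0<\Delta<1$ and $m\ge c_2qn/\Delta^2$. There is a distribution with covariance $\operatorname{diag}(1,\dots,1,1-\Delta)$ and $\kappa\le c_2q$ such that, for $t^2=\lambda_n/(21\sqrt{n-1})$,*

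$$\mathbf P\big(|\langle\tilde u_1,u_n\rangle|\ge t,\ \mathcal A_{1n}\big)\ge c_1\frac{q\,\lambda_nT_1}{m\,t^2\Delta^2}.$$

So the dependence of Theorem 4.1(a) on $\kappa$, $\lambda_j$, $\|C\|_F$, $\Delta$ and $m$ is optimal, apart from $L^5$.

Throughout, $\lesssim$ and $O(\cdot)$ hide absolute constants, $\mathrm i$ is the imaginary unit, and $\operatorname{Im}M=(M-M^*)/(2\mathrm i)$.

## 3 Perturbation arguments

### 3.1 Basic observations

For $z=\theta+\mathrm i\eta$ in the upper half-plane $\mathbb C^+$, there is exactly one $w=w(z)\in\mathbb C^+$ with

$$z=wb,\qquad b=1+\frac1m\sum_l\frac{\lambda_l}{w-\lambda_l},\tag{4}$$

and it is holomorphic in $z$. This is the Marchenko–Pastur equation for the Stieltjes transform $-1/w$; see [14]. Set

$$v=\operatorname{Im}w,\qquad\Phi(z)=\frac{m\eta v}{|z|+|w|}.$$

The Schwarz–Pick inequality gives $|f'|\le\operatorname{Im}f/\eta$ for every holomorphic $f:\mathbb C^+\to\mathbb C^+$. Consequently,

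$$|f(\theta+\mathrm i\eta)|/\eta\ \text{ is nonincreasing in }\eta.\tag{5}$$

**Lemma 3.1.**

*(a) $\operatorname{Im}b<0$, $v\ge\eta$ and $|w-z|\le2\operatorname{tr}C$.*

*(b) $\Phi\le m\eta$, and $\Phi$ increases strictly from $0$ to $\infty$ along each vertical line.*

*(c) If $z'$ lies vertically above $z$, then $|w(z)-\lambda|\le3|w(z')-\lambda|$ for every real $\lambda$.*

*Proof.* The sign of $\operatorname{Im}b$ is clear from (4). Rewrite (4) as
$$z=w+\frac{\operatorname{tr}C}m+\frac1m\sum_l\frac{\lambda_l^2}{w-\lambda_l}.$$
Taking imaginary parts gives $\eta=v(1-s(w))$, where $s(w)=\frac1m\sum_l\lambda_l^2/|w-\lambda_l|^2$. Thus $s(w)<1$, and (a) follows by Cauchy–Schwarz.

Moreover $\operatorname{Re}(dz/dw)\ge1-s(w)>0$, so $v$ increases strictly with $\eta$. Together with (5) and (a), this proves (b).

For (c), let $w_1,w_2$ be two values of $w$ on one vertical line. Suppose that $\delta=\operatorname{Re}(w_2-w_1)>\max(v_1,v_2)$. Choose $\gamma\in(0,1)$ with $(2\gamma-1)\delta^2=v_2^2-v_1^2$, and put $\xi_l=\operatorname{Re}w_1-\lambda_l$. Using $1\ge\gamma s(w_1)+(1-\gamma)s(w_2)$, we get

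$$\begin{aligned}0=\operatorname{Re}(z_2-z_1)&\ge\frac1m\sum_l\lambda_l^2\Big[\frac{\xi_l+(2-\gamma)\delta}{|w_2-\lambda_l|^2}-\frac{\xi_l-\gamma\delta}{|w_1-\lambda_l|^2}\Big]\\&=\frac\delta m\sum_l\lambda_l^2\,\frac{\gamma\delta^2+(2-\gamma)v_1^2+\gamma v_2^2}{|w_1-\lambda_l|^2|w_2-\lambda_l|^2}>0,\end{aligned}$$

a contradiction. So, with $w'=w(z')$, we have $|\operatorname{Re}(w-w')|\le v'$. Therefore $|w-\lambda|\le|\operatorname{Re}w'-\lambda|+2v'\le3|w'-\lambda|$. ∎

### 3.2 Adding one sample

For $S\succeq0$ and $\alpha\in\mathbb C$, define

$$H(S,\alpha)=(S/b+\alpha-wC^{-1})^{-1}=b\,C^{1/2}\big(C^{1/2}SC^{1/2}+\alpha bC-z\big)^{-1}C^{1/2}.$$

Here $S$ collects the whitened samples seen so far, and $\alpha$ stands for the fraction still to come. The path starts at $H_0=H(0,1)=C(C-w)^{-1}$. By (4),

$$b+\operatorname{tr}H_0/m=1.\tag{6}$$

Let $\phi=\arg z$ and $\psi=\arg w$. Since $\operatorname{Im}b<0$, we have $0<\phi<\psi<\pi$. Put

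$$\omega=e^{\mathrm i(\psi-\phi/2)},\qquad\rho=\operatorname{Im}\omega,\qquad\sigma=\frac\eta{2|b|\lambda_1}.$$

Then $\operatorname{Im}(\omega b)>0$. Concavity of the sine gives $\rho\ge v/(2|w|)$, so

$$m\rho\sigma\ge\Phi(z)/(4\lambda_1).\tag{7}$$

**Lemma 3.2.** *Let $H=H(S,\alpha)$.*

*(a) If $d=\operatorname{Im}(\omega\bar\alpha)+\sigma>0$, then $H$ exists, $\|H\|\le1/d$, and $\operatorname{Im}(\omega H)$ dominates both $dH^*H$ and $dHH^*$.*

*(b) If $\alpha\ge0$, then $\operatorname{Im}(wH)$ dominates both $\alpha vH^*H$ and $\alpha vHH^*$. Moreover,*
$$\|H\|_F\le\frac{|b|\|C\|_F}\eta,\qquad|w\,u_j^*Hu_j+\lambda_j|\le\frac{\lambda_j^2(u_j^*Su_j+\alpha)}\eta.$$

*Proof.* For a scalar $\zeta$ we have $\operatorname{Im}(\zeta H)=H^*DH=HDH^*$, where

$$D=\operatorname{Im}\big(\zeta(H^{-1})^*\big)=\frac{\operatorname{Im}(\zeta b)}{|b|^2}S+\operatorname{Im}(\zeta\bar\alpha)-\operatorname{Im}(\zeta\bar w)C^{-1}.$$

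For $\zeta=\omega$, the last term is $|w|\sin(\phi/2)C^{-1}\succeq\sigma I$. Hence $D\succeq dI$, which gives (a), including invertibility. For $\zeta=w$ and $\alpha\ge0$ we get $D\succeq\alpha vI$.

Let $G$ be the middle inverse in the definition of $H$. Then $\|G\|\le1/\eta$, and Hölder's inequality for Schatten norms gives the bound on $\|H\|_F$. Finally, with $Y=C^{1/2}[S^{1/2},\sqrt\alpha I]$,
$$I+zG=Y\big(Y^*Y-\operatorname{diag}(zI,wI)\big)^{-1}Y^*.$$
The inverse on the right has norm at most $1/\eta$. Since $w\,u_j^*Hu_j=\lambda_jz\,u_j^*Gu_j$, the last claim follows. ∎

**Lemma 3.3.** *Let $H=H(S,\alpha)$, $H'=H(S,\alpha-\beta/m)$, $U=b+\varepsilon^*H'\varepsilon/m$ and $\chi\in\{0,1\}$. Whenever the inverses exist,*

$$H\Big(S+\frac{\chi\varepsilon\varepsilon^*}m,\alpha-\frac\beta m\Big)-H=\frac1mH'\Big(\beta-\frac{\chi\varepsilon\varepsilon^*}U\Big)H'-\frac{\beta^2}{m^2}H'HH'.\tag{8}$$

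*If $\|\beta H\|\le m/2$, then $\|H'f\|\le2\|Hf\|$ and $\|H'^*f\|\le2\|H^*f\|$ for all $f$.*

*Proof.* The matrices $H$ and $H'$ commute, and $H'-H=\beta HH'/m$. Apply this identity twice and use the Sherman–Morrison formula to get (8). The norm bounds follow from $H'=(I-\beta H/m)^{-1}H$. ∎

### 3.3 From resolvents to intervals

The Stieltjes transform of a measure $\mu$ is $g(z)=\int(s-z)^{-1}\mu(ds)$.

**Lemma 3.4.** *Let $\mu,\mu_0$ be finite measures of equal mass, with transforms $g,g_0$. For $z=\theta+\mathrm i\eta$, we have $\mu([\theta-\eta,\theta+\eta])\le2\eta\operatorname{Im}g(z)$ and*

$$|(\mu-\mu_0)((\theta,\infty))|\lesssim\eta\operatorname{Im}g_0(z)+\eta|g-g_0|(z)+\int_\eta^\infty|g-g_0|(\theta+\mathrm iy)\,dy.$$

*Proof.* Put $r=(s-\theta)/\eta$. Then $\eta\operatorname{Im}g(z)=\int(1+r^2)^{-1}d\mu$, which gives the first claim. Also,

$$\eta\operatorname{Re}\frac1{s-z}+\int_\eta^\infty\operatorname{Re}\frac{dy}{s-\theta-\mathrm iy}=\frac r{1+r^2}+\arctan r=\pi\mathbf 1_{r>0}-\frac\pi2+O\Big(\frac1{1+r^2}\Big).$$

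Integrate this against $\mu-\mu_0$, truncating the $y$-integral and using bounded convergence. ∎

## 4 Spectral concentration

Fix $i$ and $j$, and put $\tau=K\kappa L^3T_i$, where $K$ is a large absolute constant chosen last. Hidden constants do not depend on $K$.

We may assume $\tau\le m\lambda_1$. Otherwise Theorem 4.1 follows from the trivial bounds $2\lambda_j/\lambda_i$ in (a) and $1$ in (b). In particular $R\ge K$.

Call $z$ *admissible* if $\Phi(z)\ge\tau/3$. By (7), such a point satisfies

$$m\sigma\ge m\rho\sigma\ge\frac{K\kappa L^3T_i}{12\lambda_1}.\tag{9}$$

For $0\le k\le m$, let $\alpha_k=1-k/m$, $d_k=\alpha_k\rho+\sigma$ and $p_k=\kappa\rho/(md_k)$. Since $d_{k-1}-d_k=\rho/m\le\sigma$,

$$\sum_{k=0}^m\frac1{d_k}\lesssim\frac{mL}\rho,\qquad\sum_{l=1}^k\frac1{d_l^2}\le\frac{2m}{\rho d_k}.\tag{10}$$

We allow samples to be discarded. Let $\chi_k\in\{0,1\}$ be a function of the first $k$ samples, and set

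$$S_k=\frac1m\sum_{l\le k}\chi_l\varepsilon_l\varepsilon_l^*,\qquad H_k=H(S_k,\alpha_k).$$

Outside Sections 4.1 and 4.3 all $\chi_k$ equal $1$, and then $H_m=bC^{1/2}(\tilde C-z)^{-1}C^{1/2}$. A subscript on $\mathbf E_k$, $\mathbf P_k$ or $\mathbf{Var}_k$ means conditioning on the first $k$ samples.

We use the matrix Freedman inequality [17, Corollary 1.3]. Let $M_k$ be an $r\times r$ matrix martingale with $M_0=0$ and differences $\|D_k\|\le a$. If both $\sum_k\|\mathbf E_{k-1}D_kD_k^*\|$ and $\sum_k\|\mathbf E_{k-1}D_k^*D_k\|$ are at most $W$ almost surely, then

$$\mathbf P\big(\max_k\|M_k\|\ge t\big)\le2r\exp\Big(-\frac{t^2/2}{W+at/3}\Big).\tag{11}$$

### 4.1 Concentration of the trace

**Lemma 4.1.** *Let $z$ be admissible and $\mathbf P_{k-1}(\chi_k=0)\le200p_k$ for all $k$. With probability at least $1-R^{-100}$,*

$$|\operatorname{tr}H_k-\operatorname{tr}H_0|\le K_2\kappa L^2/\sigma\tag{12}$$

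*for all $k$, where $K_2$ is an absolute constant independent of $K$.*

*Proof.* We first follow a path that corrects its own drift. Let $\hat\alpha_0=1$ and

$$\hat H_k=H(S_k,\hat\alpha_k),\qquad V_k=b+\frac{\operatorname{tr}\hat H_k}m,\qquad\hat\alpha_{k+1}=\hat\alpha_k-\frac1{mV_k}.$$

Put $X_k=m(V_k-1)$, so that $X_0=0$ by (6). Stop at the first $k$ with $|X_k|>K_1\kappa L/d_k$. The constant $K_1$ is fixed below, and $K$ is large relative to it.

Consider a step $k$ up to and including the stopping time. By (9) and (10),

$$|V_{k-1}-1|\le\frac\rho2,\qquad|\hat\alpha_k-\alpha_k|\le O\Big(\frac{K_1\kappa L^2}{m\rho}\Big)\le\frac\sigma4.\tag{13}$$

Thus Lemma 3.2(a) applies with $d\ge d_k/2$. Since $\operatorname{Im}(\omega\operatorname{tr}\hat H_{k-1})\le m\operatorname{Im}(\omega V_{k-1})\le2m\rho$, it gives

$$\|\hat H_{k-1}\|\le2/d_k,\qquad\|\hat H_{k-1}\|_F^2\le4m\rho/d_k.$$

Apply Lemma 3.3 to $\hat H_{k-1}$ with $V=V_{k-1}$ and $\beta=1/V$. Write $Y=\varepsilon_k^*H'^2\varepsilon_k/m$, $Y_0=\mathbf E_{k-1}Y$ and $J=Y/U$. Then

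$$X_k-X_{k-1}=Y_0/V-\chi_kJ+O(p_k/d_k),$$

with a predictable error term. The norm bounds and (2) give

$$|Y_0|\lesssim\frac1{d_k},\qquad\mathbf{Var}_{k-1}Y\lesssim\frac{p_k}{d_k^2},\qquad|\mathbf E_{k-1}U-V|+\mathbf E_{k-1}|U-V|^2\lesssim p_k.$$

Lemma 3.2(a) also gives $|Y|\le(2/d_k)\operatorname{Im}(\omega U)$. Hence $|J|\le2/d_k$, however large the sample is.

Now use the identity
$$V(J-Y_0/V)=Y-Y_0-J(U-V).$$
It shows that $\mathbf E_{k-1}|J-Y_0/V|^2\lesssim p_k/d_k^2$. Next take its conditional mean, and split $J=(J-Y_0/V)+Y_0/V$ on the right. Cauchy–Schwarz gives $|\mathbf E_{k-1}J-Y_0/V|\lesssim p_k/d_k$. Both bounds persist with $\chi_kJ$ in place of $J$.

By (10), up to time $k$ the stopped process has total drift $O(\kappa/d_k)$, total conditional variance $O(\kappa/d_k^2)$ and jumps $O(1/d_k)$. These constants do not depend on $K_1$. For $K_1$ large, (11) shows that stopping at time $k$ has probability at most $R^{-101}$.

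If the process never stops, then $\|\hat H_k\|\le2/\sigma$ and $\|\hat H_k\|_F^2\le4m\rho/\sigma$ for all $k$. The resolvent identity and (13) give
$$|\operatorname{tr}H_k-\operatorname{tr}\hat H_k|\le2|\hat\alpha_k-\alpha_k|\,\|\hat H_k\|_F^2\lesssim\kappa L^2/\sigma.$$
Adding $|X_k|$ proves (12). ∎

Call a time $k$ *regular* for $z$ if (12) holds. From now on, at step $k$ we write

$$H'=H(S_{k-1},\alpha_k),\qquad U=b+\varepsilon_k^*H'\varepsilon_k/m,\qquad U_0=\mathbf E_{k-1}U.$$

If $k-1$ is regular, then $\operatorname{Im}(\omega\operatorname{tr}H_{k-1})\le2m\rho$, and so $\|H'\|_F^2\le8m\rho/d_k$. With Lemma 3.2(b), this gives

$$|U_0-1|\le O\Big(\frac{\kappa L^2}{m\sigma}\Big)\le\frac14,\qquad\mathbf{Var}_{k-1}U\le\min\Big\{8p_k,\ \kappa\Big(\frac{|b|\|C\|_F}{m\eta}\Big)^2\Big\}.\tag{14}$$

### 4.2 The resolvent in one direction

Let

$$\mu=\mathbf E\sum_a\tilde\lambda_a|\langle\tilde u_a,u_j\rangle|^2\delta_{\tilde\lambda_a}.$$

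This measure has mass $\lambda_j$ and transform $g(z)=\mathbf E\,u_j^*\tilde C(\tilde C-z)^{-1}u_j$. Let $\mathcal Z=\{z:\Phi(z)\ge\tau,\ |z|\le R^4\lambda_1\}$. On this set $\eta\ge\lambda_1/m$.

**Lemma 4.2.** *For $z\in\mathcal Z$,*

$$\Big|g(z)-\frac{\lambda_j}{\lambda_j-w}\Big|\lesssim e(z)+\frac{\kappa\lambda_j}{R\eta},\qquad e(z)=\frac\tau{\Phi(z)}\,\frac{\lambda_jv}{|w-\lambda_j|^2}.$$

*Proof.* The difficulty is that one heavy sample can make $U$ nearly zero. We show that this forces a deviation higher in the half-plane, where deviations are less likely.

Let $z_l=\theta+\mathrm i2^l\eta$ for the $O(L)$ integers $0\le l\le\log_2(|w|/\eta)$. These points are admissible. Let $\nu$ be the first time that is irregular for one of them, or $\nu=m$ if there is none. By Lemma 4.1, $\mathbf P(\nu<m)\le R^{-90}$.

Fix a step $k\le\nu$. The function $z\mapsto wU$ is holomorphic on $\mathbb C^+$, and $\operatorname{Im}(wU)\ge\eta$ by Lemma 3.2(b). Thus $1/|U|\le|w|/\eta$. By (5) and Lemma 3.1,

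$$|U(z_l)|\le3\cdot2^l|U(z)|,\qquad|b(z_l)|\le3|b|+1.$$

If $1/|U(z)|>6\cdot2^l$, then $|U(z_l)|<1/2$. Chebyshev's inequality and (14) at $z_l$ therefore give

$$\mathbf P_{k-1}\big(1/|U|>6\cdot2^l\big)\lesssim4^{-l}\kappa\Big(\frac{(1+|b|)\|C\|_F}{m\eta}\Big)^2.$$

On $\{|U|\ge1/6\}$ we have $|1/U-1/U_0|\le8|U-U_0|$. Adding the dyadic ranges of $1/|U|$ yields

$$\mathbf E_{k-1}\Big|\frac1U-\frac1{U_0}\Big|^2\lesssim\kappa L\Big(\frac{(1+|b|)\|C\|_F}{m\eta}\Big)^2.\tag{15}$$

Let $F_k=w\,u_j^*H_ku_j$ and $Q=u_j^*H'\varepsilon_k\varepsilon_k^*H'u_j$. By Lemmas 3.2(b) and 3.3,

$$N:=\|H'u_j\|\,\|H'^*u_j\|\le\frac{4\operatorname{Im}F_{k-1}}{\alpha_{k-1}v}.$$

Also $|\mathbf E_{k-1}Q|\le N$ and $\mathbf E_{k-1}|Q|^2\le2\kappa N^2$. Formula (8) with $\beta=1$ gives

$$\mathbf E_{k-1}[F_k-F_{k-1}]=\frac wm\Big\{\Big(1-\frac1{U_0}\Big)\mathbf E_{k-1}Q-\mathbf E_{k-1}\Big[\Big(\frac1U-\frac1{U_0}\Big)Q\Big]+O\Big(\frac N{m\sigma}\Big)\Big\}.$$

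By (14) and (15), the braces are $O\big(N\kappa L^2T_i(1+|b|)/(m\eta)\big)$. Therefore

$$|\mathbf E_{k-1}[F_k-F_{k-1}]|\lesssim\frac{\kappa L^2T_i}{\Phi(z)}\,\frac{\operatorname{Im}F_{k-1}}{m-k+1}.$$

The $F_k$ are bounded and have nonnegative imaginary part. Summing over $k$, the number $D=\max_k|\mathbf EF_{k\wedge\nu}-F_0|$ satisfies
$$D\lesssim\frac\tau{K\Phi(z)}(\operatorname{Im}F_0+D).$$
Since $\operatorname{Im}F_0=\lambda_j^2v/|w-\lambda_j|^2$, we get $D\le\lambda_je(z)$ for large $K$.

It remains to remove the stopping. By the last bound of Lemma 3.2(b) and Cauchy–Schwarz,

$$\mathbf E|F_m-F_\nu|\le\frac{2\lambda_j^2}\eta\,\mathbf E\big[1+u_j^*S_mu_j;\ \nu<m\big]\lesssim\frac{\kappa\lambda_j^2}{R\eta}.$$

The claim follows because $g=1+\mathbf EF_m/\lambda_j$ and $\lambda_j/(\lambda_j-w)=1+F_0/\lambda_j$. ∎

### 4.3 Locating the sample eigenvalue

The next lemma keeps $\tilde\lambda_i$ to the right of the part of the spectrum where $u_j$ concentrates.

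**Lemma 4.3.** *Let $i<j$, $\Phi(z)\ge\tau$ and $|w-\lambda_j|\le\Delta/2$. Then $\mathbf P(\tilde\lambda_i<\theta-\eta)\le2R^{-100}$.*

*Proof.* **Reduction.** Lower $\lambda_1,\dots,\lambda_i$ to $\lambda_i$, keeping the vectors $\varepsilon_k$. The Gram matrix $(\varepsilon_k^*C\varepsilon_l/m)_{k,l}$ decreases, so $\tilde\lambda_i$ cannot increase.

Let $z'$ be given by (4) for the new covariance and the same $w$. We have $|w|\le\lambda_i$, $v\le\Delta/2$ and $\eta\ge\tau|w|/(mv)$. Hence

$$|z'-z|\le\frac{|w|^2}m\sum_{a\le i}\Big|\frac1{w-\lambda_a}-\frac1{w-\lambda_i}\Big|\le\frac{4i|w|^2}{m\Delta}\le\frac{2i\lambda_i}\tau\,\eta\le\frac\eta2.$$

So $z'$ is admissible for the new covariance, with the same $R$ and $\tau$. Section 4.1 applies to it, since only $R\ge m+2$ and (9) were used there.

It therefore suffices to prove $\mathbf P(\tilde\lambda_i<\theta)\le2R^{-100}$ when $\lambda_1=\lambda_i$, $z$ is admissible and $|w-\lambda_j|\le\Delta/2$. In this case $\sigma\le1/2$, and (9) gives

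$$m\ge m\rho\sigma\ge\tfrac1{12}K\kappa L^3\max\{i,\|C\|_F/\lambda_i\}.\tag{16}$$

**Discarding heavy samples.** Let $P=[u_1,\dots,u_i]$ and $h=\lambda_i/(\lambda_i-w)$, so that $P^*H_0P=hI$. Stop at the first $k$ that is irregular or has $\|P^*H_kP-hI\|>|h|/2$. At any step up to and including this time, Lemmas 3.2(a) and 3.3 show that

$$\xi=\Big(\frac{d_k}{6|h|}\Big)^{1/2}P^*H'\varepsilon_k,\qquad\xi'=\Big(\frac{d_k}{6|h|}\Big)^{1/2}P^*H'^*\varepsilon_k$$

are images of $\varepsilon_k$ under predictable contractions of rank at most $i$. At such a step, set $\chi_k=0$ if

$$|U-U_0|>\frac14\quad\text{or}\quad\|\xi\|^2+\|\xi'\|^2>\frac{md_k}{K^{1/3}L}.$$

In all other cases set $\chi_k=1$.

By (14), the first event has conditional probability at most $128p_k$. The sum $\|\xi\|^2+\|\xi'\|^2$ has conditional mean at most $2i$ and variance at most $4\kappa i$. By (16), the second event has conditional probability at most
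$$q_k=\frac{16\kappa iK^{2/3}L^2}{(md_k)^2}\le p_k.$$
So Lemma 4.1 applies to this rule.

**The leading block.** By (8),

$$\frac{P^*(H_k-H_{k-1})P}{|h|}=\frac6{md_k}\Big(\mathbf E_{k-1}\xi\xi'^*-\frac{\chi_k}U\xi\xi'^*\Big)+O\Big(\frac1{(md_k)^2}\Big),$$

with a predictable error term. When $\chi_k=1$ we have $|U|\ge1/2$. Hence
$$\mathbf E_{k-1}|\chi_k/U-1/U_0|^2\lesssim\mathbf{Var}_{k-1}U+q_k.$$
For unit vectors $f,f'$, (2) gives $\mathbf E_{k-1}|f^*\xi\xi'^*f'|^2\le2\kappa$. Split $\chi_k/U=1/U_0+(\chi_k/U-1/U_0)$ and use (10), (14) and (16). The norms of the drifts then sum to

$$O\Big(\frac{\kappa L}{m\rho\sigma}\Big(L^2+\frac{\|C\|_F}{\lambda_i}+K^{1/3}L\sqrt i\Big)\Big)=O(K^{-2/3}).$$

The martingale differences have norm $O(K^{-1/3}/L)$. By (2), $\mathbf E_{k-1}[\|\xi'\|^2\xi\xi^*]\preceq2\kappa iI$, and likewise with $\xi$ and $\xi'$ exchanged. So (11) applies with
$$W\lesssim\frac{\kappa i}{m\rho\sigma}\lesssim\frac1{KL^3}.$$
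Since $i\le m$, the martingale stays below $1/4$ except with probability $R^{-100}$. Together with Lemma 4.1, the process never stops, except with probability $2R^{-100}$.

**Conclusion.** Suppose it never stops, and let $A=C^{1/2}S_mC^{1/2}\preceq\tilde C$. For every unit $f$ in the range of $P$, the number
$$f^*A(A-z)^{-1}f=1+\frac w{\lambda_i}f^*H_mf$$
is within $|h|/2$ of $1+wh/\lambda_i=h$. As $|w-\lambda_j|\le\Delta/2$, we have $\operatorname{Re}h\ge\frac{\sqrt3}2|h|$. So this number has positive real part.

If the $i$-th eigenvalue of $A$ were below $\theta$, we could choose $f$ orthogonal to the first $i-1$ eigenvectors of $A$. The real part would then be nonpositive. Hence $\tilde\lambda_i\ge\theta$. ∎

### 4.4 Concentration of inner products

Let $z_\theta=\theta+\mathrm i\eta_\theta$ be the point above $\theta$ where $\Phi=\tau$. By Lemma 3.1 it is unique and continuous in $\theta$. For $0\le\theta\le2R\lambda_1$, the same lemma and $\tau\le m\lambda_1$ give $\lambda_1/m\le\eta_\theta\le R\lambda_1$.

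Let $\theta_1\ge0$ be a quantile of $\tilde\lambda_i$ such that
$$\mathbf P(\tilde\lambda_i<\theta_1)\le R^{-4}\le\mathbf P(\tilde\lambda_i\le\theta_1).$$

**Lemma 4.4.** *There are deterministic $\gamma_a\ge0$ and $\ell_a\in[0,\theta_1]$, with $\sum_a\gamma_a\le\operatorname{tr}C$, such that*

$$w_0(z)=z+\frac zm\sum_a\frac{\gamma_a}{\ell_a-z}\qquad\text{satisfies}\qquad|w-w_0|\le\frac{\tau v}{2\Phi(z)}\quad\text{on }\mathcal Z.$$

*Proof.* At a fixed $z\in\mathcal Z$, (12) with $k=m$ says

$$|\operatorname{tr}C(\tilde C-z)^{-1}-\operatorname{tr}C(bC-z)^{-1}|\lesssim\kappa L^2\lambda_1/\eta.\tag{17}$$

Both traces are holomorphic and bounded by $\operatorname{tr}C/\eta$. So they are $O(R^3/\lambda_1)$-Lipschitz on $\{\eta\ge\lambda_1/m\}$. A net of $\mathcal Z$ with spacing $R^{-7}\lambda_1$ has $O(R^{22})$ points. Hence (17) holds on all of $\mathcal Z$, except with probability less than $R^{-4}$.

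Some outcome of the sample therefore satisfies both this uniform bound and $\tilde\lambda_i\le\theta_1$. Fix one such outcome, and take $\ell_a=\tilde\lambda_a$ and $\gamma_a=\tilde u_a^*C\tilde u_a$ for $a\ge i$. By Ky Fan's principle, the omitted weights with $a<i$ sum to at most $T_i$. Equation (6) reads $w=z+\frac zm\operatorname{tr}C(bC-z)^{-1}$. Thus

$$|w-w_0|\lesssim\frac{\kappa L^2T_i|z|}{m\eta}\le\frac{\tau v}{K\Phi(z)},$$

and the claim holds for large $K$. ∎

**Lemma 4.5.** *Let $\theta_1\le\theta'\le\theta''\le2R\lambda_1$. Suppose that $|w(z_\theta)-\lambda_j|\ge\Delta/3$ for all $\theta\in[\theta',\theta'']$. Then*

$$\mu([\theta'-\eta_{\theta'},\theta''])\lesssim L\,\Xi,\qquad\Xi=\frac{\tau\lambda_j(\theta''+\lambda_j+\Delta)}{m\Delta^2}.$$

*Proof.* The function $w_0$ is real rational, with $\operatorname{Im}w_0\ge\eta$ and $w_0\sim z$ at infinity. So $g_0=\lambda_j/(\lambda_j-w_0)$ is the transform of a finitely supported measure $\mu_0$ of mass $\lambda_j$. Since $w_0$ increases strictly on $(\theta_1,\infty)$, this measure has at most one atom there.

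On $\mathcal Z$ we have $|w-w_0|\le v/2\le|w-\lambda_j|/2$. Lemmas 4.2 and 4.4 therefore give

$$|g-g_0|(z)\lesssim e(z)+\frac{\kappa\lambda_j}{R\eta},\qquad\operatorname{Im}g_0(z_\theta)\lesssim e(z_\theta).$$

Let $z$ lie on the vertical ray from $z_\theta$, with $\theta\in[\theta',\theta'']$. Lemma 3.1 gives $|w-\lambda_j|\ge\Delta/9$ and $|z|+|w|\le\theta+\lambda_j+2|w-\lambda_j|$. Hence
$$\eta\,e(z)=\frac{\tau\lambda_j(|z|+|w|)}{m|w-\lambda_j|^2}\lesssim\Xi.$$
Also $\kappa\lambda_j/R\le\Xi$. Thus $|g-g_0|\lesssim\Xi/\eta$ up to height $R^3\lambda_1$, and this part of the ray contributes $O(L\Xi)$ to the integral in Lemma 3.4.

For greater heights, note that $\mu$ has first moment $\lambda_j^2+k_j^2/m\lesssim\kappa R\lambda_1\lambda_j$, by (3). Moreover $|w_0-z|\le R\lambda_1|z|/\eta$. So both $g$ and $g_0$ equal $-\lambda_j/z+O(\kappa R\lambda_1\lambda_j/\eta^2)$, and the rest of the ray contributes $O(\Xi)$.

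Lemma 3.4 at $z_{\theta'}$ and $z_{\theta''}$ now gives
$$\mu([\theta'-\eta_{\theta'},\theta''])\le\mu_0((\theta',\theta''])+O(L\Xi).$$
An atom of $\mu_0$ at $\theta\in(\theta',\theta'']$ has mass at most $\eta_\theta\operatorname{Im}g_0(z_\theta)\lesssim\Xi$. ∎

*Proof of Theorem 4.1.* **(a)** Consider the set of $\theta\ge\max(\theta_1,\lambda_i/2)$ with $|w(z_\theta)-\lambda_j|\le\Delta/2$. It is compact by Lemma 3.1(a). Let $\theta_2$ be its largest element, or $\theta_2=\max(\theta_1,\lambda_i/2)$ if it is empty. By continuity, $|w(z_\theta)-\lambda_j|\ge\Delta/2$ for all $\theta\ge\theta_2$.

Outside an event $\mathcal N$ of probability at most $R^{-4}$, the inequality $\tilde\lambda_i\ge\lambda_i/2$ implies

$$\tilde\lambda_i\ge\theta_3:=\max(\theta_2-\eta_{\theta_2},\ \theta_2/2).$$

If the set is empty, this follows from the choice of $\theta_1$. Otherwise it follows from Lemma 4.3 at $z_{\theta_2}$, together with $\eta_{\theta_2}\le\Delta/2\le\lambda_i/2$.

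The expectation in (a) is thus at most

$$\int_{[\theta_3,\infty)}\frac{\mu(ds)}s+\frac2{\lambda_i}\mathbf E[u_j^*\tilde Cu_j;\ \mathcal N].$$

The second term is $O(\kappa\lambda_j/(R^2\lambda_i))$ by Cauchy–Schwarz. The part of the integral over $s\ge m\lambda_i/2$ is at most $2\lambda_j/(m\lambda_i)$. Both are $O(\tau\lambda_j/(m\Delta^2))$.

The remaining range is covered by the $O(L)$ intervals $[2^l\theta_2,2^{l+1}\theta_2]$ with $l\ge0$ and $2^l\theta_2\le m\lambda_i$, the first of them extended down to $\theta_3$. Since $\lambda_j+\Delta=\lambda_i\le2\theta_2$, Lemma 4.5 bounds the contribution of each by $O(L\tau\lambda_j/(m\Delta^2))$. The total is $O(L^2\tau\lambda_j/(m\Delta^2))$, which proves (a).

**(b)** Let $\theta'=\max(\theta_1,\lambda_i/2)$ and $\theta''=(\lambda_i+\lambda_j)/2$. The event $\tilde\lambda_i<\theta_1$ contributes at most $R^{-4}\le\tau\lambda_j/(m\Delta^2)$, so we may assume $\theta'\le\theta''$.

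For $\theta\in[\theta',\theta'']$, the formula for $w_0$ gives $\operatorname{Re}w_0(z_\theta)\le\theta\le\lambda_j-\Delta/2$. Since $|w_0-\lambda_j|\le\frac32|w-\lambda_j|$, we get $|w(z_\theta)-\lambda_j|\ge\Delta/3$. By Lemma 4.5, the rest of the expectation is at most
$$\frac2{\lambda_i}\,\mu([\theta',\theta''])\lesssim\frac{L\tau\lambda_j^2}{\lambda_im\Delta^2}.\qquad∎$$

### 4.5 The worst-case distribution

*Proof of Theorem 4.2.* Let $N=n-1$ and $p=qN/(m\Delta)^2$, so that $mp\le1/c_2$. With probability $p$, draw the heavy vector

$$\varepsilon=\sqrt{m\Delta}\,\big(s_1u_J+s_2N^{-1/4}u_n\big),$$

where the signs $s_1,s_2$ and the index $J\in\{1,\dots,N\}$ are independent and uniform. Otherwise draw a centered real Gaussian vector with covariance $\Sigma$, where

$$(1-p)\Sigma=I-\frac q{m\Delta}\operatorname{diag}(1,\dots,1,\sqrt N).$$

Then $\mathbf E\varepsilon\varepsilon^*=I$ and $\|\Sigma-I\|_F\lesssim\Delta/c_2$. Set $x=C^{1/2}\varepsilon$.

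The Gaussian part contributes $O(\|M\|_F^2)$ to the left side of (2). The heavy part contributes at most a constant times

$$pn\|M\|_F^2+qN\Big(\frac1N\sum_{l\le n}|M_{ll}|^2+\frac1{N^{3/2}}\sum_{l\le N}\big(|M_{ln}|^2+|M_{nl}|^2\big)\Big)\lesssim q\|M\|_F^2.$$

Hence $\kappa\lesssim q$.

With probability at least $mp/2$, exactly one sample is heavy; condition on this. The Gaussian part of $\frac1m\sum_k\varepsilon_k\varepsilon_k^*$ has expected distance $O(\sqrt{n/m}+\Delta/c_2)$ from $I$ in operator norm [19]. For large $c_2$, this distance is at most $\Delta/10$ with probability at least $1/2$. On that event, write

$$\tilde C=\begin{pmatrix}A&y\\y^\top&a\end{pmatrix},\qquad\|A-I-\Delta u_Ju_J^\top\|\le\Delta/10.$$

The top eigenpair $(\ell,f)$ of $A$ has $\ell\ge1+0.9\Delta$ and $f_J^2\ge0.8$. In particular $\mathcal A_{1n}$ holds. Also $\tilde\lambda_1\le1+2.1\Delta$ and $a\ge1-1.1\Delta$, so $\tilde\lambda_1-a\le4\Delta$.

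The heavy sample adds $s_1s_2\Delta\sqrt{\lambda_n}N^{-1/4}u_J$ to $y$. Neither $A$ nor the rest of $y$ depends on $s_2$. So, for at least one value of $s_2$,
$$(y^\top f)^2\ge0.8\,\Delta^2\lambda_n/\sqrt N.$$
In that case $\tilde\lambda_1>\ell$, and the eigenvalue equation gives
$$\tilde\lambda_1-a=y^\top(\tilde\lambda_1-A)^{-1}y\ge\frac{(y^\top f)^2}{\tilde\lambda_1-\ell}.$$
Therefore

$$\langle\tilde u_1,u_n\rangle^{-2}=1+\|(\tilde\lambda_1-A)^{-1}y\|^2\le1+\frac{\tilde\lambda_1-a}{\tilde\lambda_1-\ell}\le1+\frac{(\tilde\lambda_1-a)^2}{(y^\top f)^2}\le\frac{21\sqrt N}{\lambda_n}.$$

All of this occurs with probability at least $mp/8=qN/(8m\Delta^2)$. Since $T_1\le2\sqrt N$, the theorem follows. ∎

The term $\lambda_1+\dots+\lambda_i$ in $T_i$ cannot be dropped from part (a) either. For real Gaussian data with $\lambda_1=\dots=\lambda_i>\lambda_{i+1}$, the variable $m\sum_{a\le i}\langle\tilde u_a,u_j\rangle^2$ converges in law to $\lambda_i\lambda_j/\Delta^2$ times a chi-squared variable with $i$ degrees of freedom [1].

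## 5 Principal component estimation

A projection on the first $i$ sample components should admit little of any low-variance direction. Theorem 4.1 bounds this leakage with no condition on the sample eigenvalues.

**Corollary 5.1.** *For any weights $a_j\ge0$, indexed by the $j$ with $\lambda_j<\lambda_i$, and any $t>0$,*

$$\mathbf P\Big(\sum_ja_j\sum_{l\le i}|\langle\tilde u_l,u_j\rangle|^2\ge t^2\Big)\le\frac{c\,\kappa L^5T_i}{m\,t^2}\sum_j\frac{a_j\lambda_j}{(\lambda_i-\lambda_j)^2}+i\,e^{-m/(18\kappa i)}.$$

*Proof.* By Theorem 4.1(a) and Markov's inequality, it remains to bound $\mathbf P(\tilde\lambda_i<\lambda_i/2)$. Let $\xi_k=[u_1,\dots,u_i]^*\varepsilon_k$ and $D_k=I-\xi_k\xi_k^*$. By interlacing, that event implies $\lambda_{\max}(\sum_kD_k)\ge m/2$.

The $D_k$ are independent and centered, with $D_k\preceq I$ and $\|\mathbf ED_k^2\|\le2\kappa i$. The matrix Bernstein inequality [18, Theorem 1.4] bounds the probability by
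$$i\exp\Big(-\frac{m^2/8}{2\kappa im+m/6}\Big)\le i\,e^{-m/(18\kappa i)}.\qquad∎$$

Two examples show the size of the gain. In both, $\kappa$ and $i$ are bounded and $j>i$.

- Suppose all eigenvalues and $\Delta$ are of order one. To make $|\langle\tilde u_i,u_j\rangle|\le t$, bound (1) asks for order $n/t^2$ samples, whereas order $L^5\sqrt n/t^2$ suffice. When $m$ is proportional to $n$, (1) gives no decay and the corollary gives $O(L^{5/2}n^{-1/4})$ in probability. By Theorem 4.2, the order $n^{-1/4}$ can occur with constant probability.
- Suppose $\lambda_l=l^{-s}$ with $1/2<s<1$. Then $\operatorname{tr}C$ grows like $n^{1-s}$, while $T_i$ stays bounded. For a fixed pair, the sample requirement falls from a power of $n$ to a power of $\log n$.

These statements concern prescribed directions. They do not say that $\tilde u_i$ is close to $u_i$, since many small inner products can add up.

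## 6 Conclusions

Under four moments, the worst-case leakage of a leading sample eigenvector into a direction of lower variance is governed by $\kappa\|C\|_F$. We proved this for every spectrum and sample size, and gave a lower bound that matches up to logarithms.

Two questions remain open. We do not know how much of the factor $L^5$ is needed. For leakage into directions of higher variance, Theorem 4.1(b) keeps a side condition and an extra factor $\lambda_j/\lambda_i$, and we do not claim that it is optimal.
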